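# Uniform Convergence for Trajectory Trees via a Direct Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Mansour and Ng showed that a small number of trajectory trees suffices to estimate the value of every strategy in a class of finite VC dimension, however large the underlying POMDP. We give a short, self-contained proof that does not use symmetrization. We sort the strategies by their true values, and call a strategy a *leader* if no earlier one earns the same returns on the sampled trees. Only leaders need to be checked, and a leader remains a leader when trees are added. These two facts reduce the theorem to one calculation about a *single, fixed* strategy, an ordinary union bound, and Sauer's counting lemma. The resulting bound has explicit constants and is slightly stronger than the one originally stated.

## 1 Introduction

A simulator for a partially observable Markov decision process (POMDP) can be used to build *trajectory trees*, each of which supplies a sample return for every strategy at once. The main theorem of Kearns, Mansour and Ng [11, Theorem 3.2] says that, for any class $\Pi$ of deterministic strategies in a two-action POMDP,

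$$m = O\left((V_{\max}/\epsilon)^2\left(H_\epsilon \mathrm{VC}(\Pi)\log(V_{\max}/\epsilon)+\log(1/\delta)\right)\right) \tag{1}$$

trees estimate all the values to within $\epsilon$, with probability $1-\delta$. Here $H_\epsilon$ is the horizon time and $V_{\max}$ bounds the returns.

There is a tempting argument for this. A fixed strategy is badly estimated with exponentially small probability, and $\Pi$ has only polynomially many behaviors on $m$ trees, so one would like to multiply the two bounds. The argument is invalid, because the set of behaviors depends on the trees.

The earlier proofs known to us all get around this through the *symmetrization* method of Vapnik and Chervonenkis [15]. Kearns, Mansour and Ng count behaviors and then turn to classical uniform convergence theory. In a related setting, Jia et al. [9] bound the pseudo-dimension of the returns and quote a general theorem. The shortest complete route we know is the exponential-moment form of symmetrization (see Portier [12, Section 5.2] for a recent version). It takes an exponential moment of the supremum of the errors, and uses Jensen's inequality to replace the true values by estimates from a second sample. It then swaps the two samples with random signs, conditions on both, and applies a union bound and a sub-Gaussian estimate to the signs. Optimal rates for general function classes use covering numbers and chaining as well [2].

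In this paper we repair the tempting argument directly. We choose one representative of each behavior, its *leader*, in such a way that for every fixed $\pi$,

$$\Pr[\pi \text{ leads } m \text{ trees and is underestimated on them}] \;\le\; (\text{exponentially small})\cdot\Pr[\pi \text{ leads } 2m \text{ trees}].$$

Summed over $\pi$, the probabilities on the right give the expected number of behaviors. There is no second estimate, no swapping or random signs, and no expectation of a supremum. The only analytic facts used in this step are $1+x\le e^x$ and, for $x\ge0$, $e^{-x}\le 1-x+x^2/2$.

Several ingredients are borrowed. Counting behaviors through the histories in the trees is the idea of [11], and the count is the Sauer–Shelah lemma [13, 14], whose usual induction we include. Our single-strategy calculation is Chernoff's exponential weighting, carried out by rejection sampling. Comparing the chances that a fixed object appears in samples of two sizes, and then summing over objects, is familiar from computational geometry [1, 5]. Weighted union bounds over representatives appear in Catoni [4], where they are combined with symmetrization. What we have not seen elsewhere is the choice of representatives by true value, and the use of their monotonicity in place of symmetrization.

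## 2 Preliminaries

We use the setting of [11]. The POMDP has a start state $s_0$, two actions, rewards bounded in absolute value by $R_{\max}$, and a discount factor $\gamma\in[0,1)$. Let $V_{\max}=R_{\max}/(1-\gamma)$. A deterministic **strategy** $\pi$ maps observable histories to actions, and $V^\pi(s_0)$ is its expected discounted return. A **strategy class** $\Pi$ is thus a class of binary functions. It **shatters** a set of histories if it realizes every labeling of that set, and its **VC dimension** $d=\mathrm{VC}(\Pi)$ is the largest size of a shattered set.

We take $0<\epsilon<2V_{\max}$, since otherwise there is nothing to prove. The **horizon time** $H=H_\epsilon$ is the least positive integer with $\gamma^HV_{\max}\le\epsilon/2$.¹

A **trajectory tree** $T$ is a binary tree of depth $H$ whose root holds $s_0$ and an observation there. For each internal node and each action, a fresh call to the simulator supplies a reward, and a state and observation for the corresponding child. Every node therefore has an observable history, and a strategy $\pi$ follows a path from the root to a leaf. Let $R(\pi,T)\in[-V_{\max},V_{\max}]$ be the discounted return along this path. Since the calls are fresh, the path is distributed as the first $H$ steps of a run of $\pi$, and so

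$$\left|\mathbf{E}\,R(\pi,T)-V^\pi(s_0)\right|\le\gamma^HV_{\max}\le\epsilon/2. \tag{2}$$

Given independent trees $T_1,\ldots,T_m$, the estimate of $V^\pi(s_0)$ is $\hat V^\pi(s_0)=\frac1m\sum_{i=1}^m R(\pi,T_i)$.

We rescale the returns to **scores** in $[0,1]$:

$$f_\pi(T)=\frac12+\frac{R(\pi,T)}{2V_{\max}},\qquad \mu_\pi=\mathbf{E}\,f_\pi(T),\qquad \alpha=\frac{\epsilon}{4V_{\max}}<\frac12 .$$

We say that $\pi$ is **underestimated** if $\frac1m\sum_{i=1}^m f_\pi(T_i)<\mu_\pi-\alpha$. Negating the rewards turns overestimates into underestimates, so our task is to bound the probability that some strategy is underestimated.

## 3 The Leader Method

Section 3.1 proves a bound for finite classes that does not depend on their size. Section 3.2 passes to infinite classes by a limit and deduces (1).

### 3.1 The Case of Finite $\Pi$

**Theorem 3.1** *Let $\Pi$ be finite with VC dimension at most $d$, and let $T_1,\ldots,T_m$ be drawn independently from any distribution on trajectory trees of depth $H$. Then the probability that some $\pi\in\Pi$ is underestimated is at most*

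$$\beta=2\left(2^{H+3}/\alpha^2\right)^d e^{-m\alpha^2/4}.$$

Sort $\Pi$ by decreasing $\mu_\pi$, breaking ties once and for all. Say that $\pi$ **leads** a list of trees if no earlier strategy has the same vector of scores on that list. Each score vector that occurs has exactly one leader. We need two observations.

**(a)** *If some strategy is underestimated, then so is a leader of $T_1,\ldots,T_m$.* The leader with the same score vector has the same sample average, and its mean is at least as large.

**(b)** *A strategy that leads a sublist also leads the whole list.* Every earlier strategy already differs from it on the sublist.

Let $\ell_\pi$ be the probability that $\pi$ leads a list of $2m$ independent trees.

**Lemma 3.2** *Let $A_\pi$ be the event that $\pi$ leads $T_1,\ldots,T_m$ and is underestimated. Then $\Pr[A_\pi]\le 2e^{-m\alpha^2/2}\,\ell_\pi$.*

**Proof.** Draw $T_1,\ldots,T_{2m}$, and independently *keep* each $T_i$ with probability $e^{-\alpha f_\pi(T_i)}$. The overall probability $p$ that a tree is kept satisfies

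$$\tfrac12\le 1-\alpha\le p\le 1-\alpha\mu_\pi+\alpha^2/2\le e^{-\alpha\mu_\pi+\alpha^2/2}.$$

Given which indices are kept, the kept trees are independent, and each has the distribution of a tree conditioned on being kept. Let $q$ be the probability that $\pi$ leads $m$ independent trees from this distribution.

Since $p\ge1/2$, at least $m$ trees are kept with probability at least $1/2$. If $\pi$ leads the first $m$ kept trees, then by (b) it leads all $2m$ trees. Hence $\ell_\pi\ge q/2$.

The probability that $T_1,\ldots,T_m$ are all kept and $\pi$ leads them is exactly $p^mq$. Given any trees for which $A_\pi$ holds, these $m$ trees are all kept with probability $e^{-\alpha\sum_{i\le m}f_\pi(T_i)}\ge e^{-m\alpha(\mu_\pi-\alpha)}$. Hence

$$\Pr[A_\pi]\le e^{m\alpha(\mu_\pi-\alpha)}\,p^mq\le e^{-m\alpha^2/2}\,q\le 2e^{-m\alpha^2/2}\,\ell_\pi.\qquad\square$$

It remains to count leaders. We state the Sauer–Shelah lemma in a form that avoids both binomial sums and an implicit inequality for $m$.

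**Lemma 3.3** *Let $F$ be a set of binary labelings of $n$ points that shatters no $d+1$ of them. Then $|F|\le z^{-d}(1+z)^n$ for all $0<z\le1$.*

**Proof.** If $n=0$ or $d=0$, then $|F|\le1$. Otherwise, let $F_1$ be the set of labelings of the first $n-1$ points that have an extension in $F$, and let $F_2$ be the set of those that have two. Then $F_1$ shatters no $d+1$ points. Also $F_2$ shatters no $d$ points, since $F$ would shatter them together with the last point. By induction on $n$,

$$|F|=|F_1|+|F_2|\le\left(z^{-d}+z^{-(d-1)}\right)(1+z)^{n-1}=z^{-d}(1+z)^n.\qquad\square$$

**Proof of Theorem 3.1.** The scores of a strategy on $2m$ trees are determined by its actions on the histories at their internal nodes, of which there are at most $m2^{H+1}$. By Lemma 3.3 with $z=\alpha^2/2^{H+3}$, any $2m$ trees therefore have at most $z^{-d}e^{m\alpha^2/4}$ leaders. The expected number of leaders is $\sum_\pi\ell_\pi$. So by (a) and Lemma 3.2, the probability that some strategy is underestimated is at most

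$$\sum_\pi\Pr[A_\pi]\le 2e^{-m\alpha^2/2}\sum_\pi\ell_\pi\le 2z^{-d}e^{-m\alpha^2/4}=\beta.\qquad\square$$

### 3.2 The Case of Infinite $\Pi$

Since $\beta$ does not depend on $|\Pi|$, Theorem 3.1 extends to countable classes by taking an increasing union of finite subclasses.

It also extends to uncountable classes, under the usual proviso that the events considered are measurable.² Let $B$ be the event that some strategy is underestimated. For $n>m$, let $B_n$ be the same event with each $\mu_\pi$ replaced by $\frac1n\sum_{i=1}^nf_\pi(T_i)$. Given $T_1,\ldots,T_n$, draw $m$ trees from this list uniformly with replacement. The class has only finitely many score vectors on the list. Theorem 3.1, applied to one strategy for each vector, shows that the draws underestimate some strategy, relative to its average on the list, with probability at most $\beta$. Averaged over the list and conditioned on the drawn indices being distinct, this event has probability $\Pr[B_n]$. The indices are distinct with probability tending to $1$, so $\limsup_n\Pr[B_n]\le\beta$. Finally, whenever $T_1,\ldots,T_m$ satisfy $B$, the law of large numbers for one underestimated strategy gives $\Pr[B_n\mid T_1,\ldots,T_m]\to1$. By Fatou's lemma, $\Pr[B]\le\beta$.

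We thus obtain the main theorem.

**Theorem 3.4** *Let $\Pi$ be a class of deterministic strategies of finite VC dimension in any two-action POMDP, and let $0<\delta<1$. If the number of trajectory trees satisfies*

$$m\ge 64\left(\frac{V_{\max}}{\epsilon}\right)^2\left(\mathrm{VC}(\Pi)\left((H_\epsilon+7)\ln2+2\ln\frac{V_{\max}}{\epsilon}\right)+\ln\frac4\delta\right), \tag{3}$$

*then with probability at least $1-\delta$, every $\pi\in\Pi$ has $|V^\pi(s_0)-\hat V^\pi(s_0)|\le\epsilon$.*

**Proof.** Condition (3) says exactly that $2\beta\le\delta$. Apply the bound $\beta$ once to the given rewards and once to their negatives. With probability at least $1-\delta$, every $\pi$ then has $|\hat V^\pi(s_0)-\mathbf{E}\,R(\pi,T)|\le2V_{\max}\alpha=\epsilon/2$. Now add (2). $\square$

The factors $H_\epsilon$ and $\log(V_{\max}/\epsilon)$, which are multiplied in (1), are only added in (3). Theorem 3.4 therefore contains the theorem of [11].

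## 4 Consequences for Approximate Planning

The order on $\Pi$, the extra trees and the coins appear only in the analysis. The planner is unchanged, and the consequences drawn in [11] hold with the sample size (3).

**Corollary 4.1** *Let $m$ satisfy (3), and let $\hat\pi$ maximize $\hat V^\pi(s_0)$ over $\Pi$. Then with probability at least $1-\delta$, $V^{\hat\pi}(s_0)\ge\sup_{\pi\in\Pi}V^\pi(s_0)-2\epsilon$.*

Indeed, on the event of Theorem 3.4, every $\pi\in\Pi$ satisfies

$$V^{\hat\pi}(s_0)\ge\hat V^{\hat\pi}(s_0)-\epsilon\ge\hat V^\pi(s_0)-\epsilon\ge V^\pi(s_0)-2\epsilon.$$

Stochastic strategies are covered by the reduction in [11, Section 3.2]. Give each node an independent uniform number $r\in[0,1]$, and let a strategy take the first action when $r$ is at most its probability of that action. This makes each strategy a deterministic function of the history and $r$ without changing its value. Theorem 3.4 then applies with the VC dimension of these functions, which is the pseudo-dimension of the original class.

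## 5 A Sharper Exponent

We chose the constants in Lemma 3.2 to keep its proof elementary. Because the method never compares two noisy estimates, it can also retain the full exponent of Hoeffding's inequality. For this remark alone we quote two standard facts:

- A random variable $f\in[0,1]$ with mean $\mu$ has $\mathbf{E}\,e^{-\lambda f}\le e^{-\lambda\mu+\lambda^2/8}$ for all real $\lambda$ [8].
- A binomial variable whose mean is at least an integer $m$ is at least $m$ with probability at least $1/2$ [10].

Repeat the proof of Lemma 3.2 with $n=\lceil e^{4\alpha}m\rceil$ trees in place of $2m$, keeping each with probability $e^{-4\alpha f_\pi(T_i)}$. Then $np\ge m$, so $\pi$ leads the $n$ trees with probability at least $q/2$. Also $\Pr[A_\pi]\le e^{4m\alpha(\mu_\pi-\alpha)}p^mq\le e^{-2m\alpha^2}q$. Summing over a finite $\Pi$ gives

$$\Pr[\text{some strategy is underestimated}]\le 2\,N\!\left(\lceil e^{4\alpha}m\rceil\right)e^{-2m\alpha^2},$$

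where $N(n)$ is the expected number of score vectors on $n$ trees. This argument applies to any finite class of $[0,1]$-valued functions. For comparison, Devroye's symmetrization proof of the same exponent for classes of sets [6] counts behaviors on $m^2$ points.³

## Footnotes

¹ This is the horizon time of [11], rounded up so that it can serve as the depth of a tree. As usual, the logarithms in (1) are read as being at least $1$.

² The proviso is implicit in [11], and some such condition is needed even in supervised learning [3]. We need it only for $B$ and the $B_n$. It holds (for the completed measure) whenever the strategies are indexed by a Borel subset of a Euclidean space and the action is jointly measurable in the index and the history.

³ The intuition for Lemma 3.2 comes from Harris's correlation inequality [7], although the proof does not use it. Adding trees can only help a strategy to lead, and can only make it harder for its total score to fall below a fixed level. When the number of trees is Poisson, these two events are therefore negatively correlated. The lemma plays the same role for a fixed number of trees.

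## References

[1] P. K. Agarwal, J. Matoušek, and O. Schwarzkopf. Computing many faces in arrangements of lines and segments. *SIAM Journal on Computing*, 27:491–505, 1998.

[2] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[4] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[5] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

[6] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

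[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

[10] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

[11] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*, pages 1001–1007, 2000. Long version, 1999.

[12] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[14] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

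[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
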